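# From Prediction Objectives to Denoising Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Denoising Markov models use a noising process to turn maximum likelihood into a collection of prediction problems. We prove that, for the standard losses, there is no other way to do this. Take any weighted family of least-squares, cross-entropy and Poisson prediction tasks on a standard Borel space, with no time variable or ordering. If the resulting estimator attains the Cramér–Rao bound in every one-parameter model, then the objective is, up to scale, the negative evidence lower bound of a denoising Markov model built from the tasks themselves. For denoising autoencoders on finite alphabets we allow general losses and classify the pairs of loss and corruption that reproduce maximum likelihood in high dimension. They correspond to infinitely divisible channels. For masked prediction we find the exact worst-case efficiency of every weighting, together with an optimal sampler.

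*Keywords:* composite likelihood, denoising Markov models, infinitely divisible experiments, score matching, statistical efficiency

## 1. Introduction

Self-supervised learning fits an unknown distribution by hiding or corrupting part of each sample and training a predictor to recover it. Pseudolikelihood (Besag, 1975), denoising autoencoders (Vincent et al., 2008), masked language models (Devlin et al., 2019) and denoising diffusions (Ho et al., 2020; Song et al., 2021) all work in this way. They differ in their inputs, targets, losses and weights. For a few choices the excess risk is a Kullback–Leibler divergence, so that solving regression problems amounts to maximising a likelihood.

Identities of this kind are known for Gaussian channels (Guo et al., 2005; Verdú, 2010; Kong et al., 2023), Poisson channels (Atar and Weissman, 2012) and Lévy channels (Jiao et al., 2017). Benton et al. (2024) gave a common mechanism. Their *denoising Markov models* (DMMs) attach a prediction objective, a sampler and a likelihood bound to a general Markov noising process. This framework has been developed by Ren et al. (2025), and further exact identities were obtained by Casado Noguerales et al. (2026) and Aharoni and Pfister (2026). Chewi et al. (2025) proved that the Gaussian diffusion objective is asymptotically efficient.

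Each of these results starts from a noising mechanism and derives an objective. They leave open whether efficient objectives exist outside the framework. There is much room for them, since one may predict any function of the data from any corruption of it (see, for example, Bansal et al., 2023). The analogous question is old in the theory of composite likelihood (Lindsay, 1988; Varin et al., 2011). Existing answers concern particular model classes (Mardia et al., 2009) or particular kinds of objective (Koehler et al., 2023; Li et al., 2024; Cai and Shi, 2026).

Our main result is that the DMM framework is complete. Theorem 1 shows that *every efficient objective built from the standard losses is a DMM objective*. No dynamics are assumed: the noising process and the sampler are consequences of efficiency. Theorem 2 treats denoising autoencoders with a general loss on each token, and shows that in high dimension both the Markov structure and the standard losses are forced. Theorem 3 measures exactly what a masked objective loses when it is not a DMM objective. To our knowledge all three results are new.

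## 2. Background

### 2.1. Denoising Markov models

A DMM has two parts. A Markov noising process, whose transitions do not depend on the data distribution, starts at a datapoint and gradually forgets it. A generative process runs in the opposite direction, with drifts and jump rates supplied by a learned predictor. The expected log-ratio of their path measures gives an evidence lower bound (ELBO). For diffusions the ELBO is a least-squares objective, and for jump processes it is a Poisson or cross-entropy objective (Benton et al., 2024).

We consider processes that are run until the datapoint is forgotten completely, and we understand generators in the sense of martingale problems. We also identify a noisy state with the posterior distribution that it induces under a fixed prior. In the generative direction this posterior is a martingale which ends at a point mass. This viewpoint comes from stochastic localisation (Chen and Eldan, 2022; Montanari, 2023).

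### 2.2. Statistical efficiency

Let $\mathcal X$ be a standard Borel space and $\nu$ a probability measure which is not concentrated on two points. Write $\nu(g)=\int g\,d\nu$. Let $\mathcal P$ be the set of measurable functions $f$, bounded away from $0$ and $\infty$, with $\nu(f)=1$.

An objective assigns to a predictor $a$ a risk $R(f,a)$ which is linear in the data density $f$. Let $a_f$ be its minimiser, and let $G(f)=R(f,a_1)-R(f,a_f)$ be the gain over the predictor that is optimal for $\nu$. Suppose that $G$ is $C^2$ on finite-dimensional slices of $\mathcal P$. Since $G$ is a maximum of linear functions,
$$R(f',a_f)-R(f',a_1)=-G(f)-\partial_{f'-f}G(f). \tag{1}$$
We call the objective *exact* if $G(f)=\nu(f\log f)$ for all $f\in\mathcal P$. The right side of (1) is then $-\nu(f'\log f)$. Thus fitting a model $(f_\theta)$ by minimising the empirical risk of $a_{f_\theta}$ is maximum likelihood.

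For a general objective, let $g,k$ denote bounded functions of $\nu$-mean zero. Let $G''_f(g,k)$ be the Hessian of $G$ and $J_f(g,k)=\nu(gk/f)$ the Fisher information. By (1), the estimating function of the model $f+\theta g$ at $\theta=0$ has mean $G''_f(g,k)$ under $f+k$. Its variance $V_f(g)$ is therefore the least $C\in[0,\infty]$ such that $G''_f(g,k)^2\le CJ_f(k,k)$ for all $k$. The ratio of the Cramér–Rao bound to the sandwich variance (Godambe, 1960) is
$$\operatorname{eff}(f,g)=\frac{G''_f(g,g)^2}{J_f(g,g)\,V_f(g)}\le 1, \tag{2}$$
taken to be zero if $G''_f(g,g)=0$. We call the objective *efficient* if this ratio is one whenever $J_f(g,g)>0$.

**Lemma 1.** *An objective is efficient if and only if a positive multiple of it is exact.*

The proof is in Appendix A.

## 3. Completeness of denoising Markov models

In this section we first define a general class of prediction objectives. We then say what it means for such an objective to come from a DMM and state the main theorem. Finally, we derive the conservation law behind its proof.

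### 3.1. Notation and set-up

Give $\mathcal X$ a compact metric topology with the same Borel sets, and let $\Delta$ be the space of probability measures on $\mathcal X$. Each scalar output of a predictor will count as one task.

**Definition 1.** A *prediction objective* consists of a standard Borel space of tasks $\mathcal T=\mathcal T_{\rm sq}\sqcup\mathcal T_{\rm ra}$, a $\sigma$-finite measure $m$ on $\mathcal T$, and two kernels $e\mapsto\pi_e$ and $e\mapsto\sigma_e$. Here $\pi_e\in\Delta$, and $\sigma_e$ is a non-zero finite signed measure of total mass zero, with $\pi_e+\sigma_e\in\Delta$ for $e\in\mathcal T_{\rm ra}$. We assume that $\int\sigma_e(g)^2\,m(de)<\infty$ for all bounded measurable $g$.

A *predictor* is a function $a\in L^2(m)$ with $\inf_{\mathcal T_{\rm ra}}a>-1$. Its risk is
$$R(f,a)=\int\{\pi_e(f)\,\kappa_a(e)-\sigma_e(f)\,\ell_a(e)\}\,m(de), \tag{3}$$
where $(\kappa_a,\ell_a)=(a^2/2,\,a)$ on the *square tasks* $\mathcal T_{\rm sq}$, and $(\kappa_a,\ell_a)=(a-\log(1+a),\,\log(1+a))$ on the *ratio tasks* $\mathcal T_{\rm ra}$.

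In both cases the minimiser is $a_f(e)=\sigma_e(f)/\pi_e(f)$. A task with $\sigma_e=0$ has the same answer for all data, which is why such tasks are discarded.

In the following examples, an input $V$ and a target $U$ are drawn from $X$ by an arbitrary kernel. Laws and expectations refer to $X\sim\nu$, and the loss of the predictor that is optimal for $\nu$ is subtracted.

**Example 1 (Least squares).** For the loss $\frac12(U-b(V))^2$, let $e=v$ and let $m$ be the law of $V$. Take $\pi_v=\operatorname{Law}(X\mid v)$, $\sigma_v(g)=\operatorname{Cov}(g(X),U\mid v)$ and $a=b-\mathbb E[U\mid v]$. This is a square task.

**Example 2 (Cross-entropy).** Let $e=(v,u)$ and let $m$ be the law of $(V,U)$. Take $\pi_e=\operatorname{Law}(X\mid v)$ and $\pi_e+\sigma_e=\operatorname{Law}(X\mid v,u)$. If $1+a(v,\cdot)$ is the density of the predicted distribution relative to $\operatorname{Law}(U\mid v)$, then (3) is the cross-entropy.

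**Example 3 (Poisson loss).** For $U\ge0$ and the loss $b(V)-U\log b(V)$, put $b_0=\mathbb E[U\mid v]$. Take $m=b_0\operatorname{Law}(V)$, $\pi_v=\operatorname{Law}(X\mid v)$, $\sigma_v(g)=\operatorname{Cov}(g(X),U\mid v)/b_0$ and $1+a=b/b_0$. This is a ratio task.

Weighted sums and integrals of these examples are again prediction objectives, subject to the integrability condition. Different inputs need not be related in any way, and the corruptions may be singular.

### 3.2. Markov representations

Fix a sequence $(g_k)_{k\ge1}$ which is dense in the unit ball of $C(\mathcal X)$. A *test function* has the form $F(\pi)=\varphi(\pi(g_1),\dots,\pi(g_n))$ with $\varphi$ smooth. Define
$$\begin{aligned}
\nabla_eF&=\partial_{\sigma_e}F(\pi_e), & A_eF&=\tfrac12\partial^2_{\sigma_e}F(\pi_e), && e\in\mathcal T_{\rm sq},\\
\nabla_eF&=F(\pi_e+\sigma_e)-F(\pi_e), & A_eF&=\nabla_eF-\partial_{\sigma_e}F(\pi_e), && e\in\mathcal T_{\rm ra}.
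\end{aligned}$$
Thus a square task diffuses the posterior in the direction $\sigma_e$, and a ratio task makes it jump by $\sigma_e$.

**Definition 2.** A *Markov representation* consists of a random label $\omega$ in a Polish space, a càdlàg process $(\Pi_t)_{t\ge0}$ in $\Delta$, and a measurable kernel $\eta_t(de)=\eta(t,\omega,\Pi_{t-};de)$ carried by $\{e:\pi_e=\Pi_{t-}\}$, such that:

(a) $(\omega,\Pi_t)$ is Markov, $\Pi_0=\nu$, and $\Pi_t\to\delta_X$ for a random point $X$;

(b) $F(\Pi_t)-\int_0^t\!\int A_eF\,\eta_s(de)\,ds$ is a martingale in the filtration of $(\omega,\Pi)$, for every test function $F$;

(c) $\mathbb E\int_0^\infty\eta_t\,dt=m$.

Condition (c) says that the process uses each task exactly as much as the objective weights it.

A Markov representation defines a DMM. Write $\mathbb P$ for its law. Since $\Pi$ is a martingale, $X$ has law $\nu$ and is independent of $\omega$. The label plays the same part as the random order in an any-order autoregressive model.

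The noising process is $Y_s=(\omega,\Pi_{(1-s)/s})$ for $s\in[0,1]$. It is Markov and runs from $(\omega,\delta_X)$ to $(\omega,\nu)$. Passing to $\mathbb P_f=f(X)\mathbb P$ gives $X$ the density $f$ and leaves the transitions of $Y$ unchanged, because $f(X)$ is a function of $Y_0$.

The generative process with predictor $a$ has generator
$$\mathcal K^a_tF=\int\{A_eF+a(e)\nabla_eF\}\,\eta_t(de). \tag{4}$$
It consults the predictor only on tasks whose input corresponds to the current state. We define its law by Girsanov's theorem as $\mathbb P^a=L^a\mathbb P$, on a space that also carries the driving noise (Appendix C). If $\mathbb P^a$ has mass less than one, the deficit counts as failure of the sampler.

The generated point has density $p_a(x)=\mathbb E[L^a\mid X=x]$. The ELBO is $\mathcal E(x,a)=\mathbb E[\log L^a\mid X=x]\le\log p_a(x)$.

**Proposition 1.** *If an objective has a Markov representation, then for every $f\in\mathcal P$ and every predictor $a$ we have $\mathbb P^{a_f}=\mathbb P_f$ and*
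$$R(f,a)=-\int\mathcal E(x,a)f(x)\,\nu(dx).$$
*In particular the objective is exact, and*
$$\operatorname{KL}(f\nu\,\|\,p_a\nu)\le\operatorname{KL}(\mathbb P_f\,\|\,\mathbb P^a)=R(f,a)-R(f,a_f).$$

This is the likelihood bound of Benton et al. (2024) in the present setting. It holds for every predictor, including those that are optimal for no data distribution. Our main result is its converse.

**Theorem 1.** *For a prediction objective on a standard Borel space, the following are equivalent:*

*(a) it is efficient;*

*(b) after multiplying $m$ by a positive constant, it is exact;*

*(c) after multiplying $m$ by a positive constant, it has a Markov representation, and so is the negative ELBO of a DMM.*

### 3.3. A conservation law for tasks

Let $\psi(y)=y\log y$. Put $\iota_e=0$ for square tasks and $\iota_e=1$ for ratio tasks. Substituting $a_f$ in (3) gives
$$G(f)=\int\!\!\int_0^1\frac{(1-r)\,\sigma_e(f)^2}{\pi_e(f)+r\iota_e\sigma_e(f)}\,dr\,m(de). \tag{5}$$
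This is $\int A_eF\,dm$ for $F(\pi)=\psi(\pi(f))$. The denominator is bounded below, so $G$ is smooth on finite-dimensional slices and Lemma 1 applies. Let $\rho$ be the law of $\delta_X$ for $X\sim\nu$.

**Lemma 2.** *If the objective is exact, then every test function satisfies*
$$\int A_eF\,m(de)=\rho(F)-F(\nu). \tag{6}$$

*Proof.* Take $f=1+\varepsilon g$ with $\nu(g)=0$, and expand (5) in powers of $\varepsilon$. The expansion converges absolutely for $|\varepsilon|\sup|g|<1$. For $n\ge2$ and $F_n(\pi)=\pi(g)^n$, the coefficient of $\varepsilon^n$ is
$$\frac{(-1)^n}{n(n-1)}\int A_eF_n\,m(de).$$
The corresponding coefficient of $\nu(f\log f)$ is $(-1)^n\nu(g^n)/\{n(n-1)\}$. Hence (6) holds for $F_n$, and it is trivial for $n\le1$.

Polarisation in $g$ extends (6) to all polynomials in $\pi(g_1),\dots,\pi(g_j)$. Polynomials are dense in $C^2([-1,1]^j)$, and $|A_eF|\le C\|\varphi\|_{C^2}\sum_{k\le j}\sigma_e(g_k)^2$. This gives (6) in general. ∎

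Equation (6) says that the tasks form a conserved flow on the space of posteriors, with one source at the prior and sinks at the point masses.

In Appendix B we realise this flow by a Markov process. A general flow could contain closed loops which a process started at the source never visits. Here there are none, because every task increases a bounded convex function on average. This proves that (b) implies (c) in Theorem 1. Lemma 1 and Proposition 1 give the other implications.

## 4. Denoising autoencoders with general losses

Theorem 1 allows any tasks but only the standard losses. We now fix the task, which is to reconstruct every token, and allow a general loss.

Let $\mathcal X=\Sigma^d$, where $\Sigma$ is finite with at least two letters. Let $\ell(b,x)\in[0,\infty]$ be the loss of an action $b$ on a token $x$, normalised so that $\inf_b\ell(b,x)=0$. Its Bayes risk is
$$h(p)=\inf_b\sum_xp_x\,\ell(b,x),\qquad p\in[0,\infty)^\Sigma.$$
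This function is concave, homogeneous of degree one and zero on the axes. We call the loss *regular* if $h$ is finite and is Hölder continuous of every order less than one on bounded sets. Every bounded loss is regular, as are cross-entropy and the Poisson loss.

A *corruption scheme* is a family of $\sigma$-finite measures $K(x,dv)$ indexed by $x\in\mathcal X$. It may be any weighted mixture of channels, and it may act jointly on the coordinates.

Let $w(v)$ be the vector of densities of the measures $K(x,\cdot)$ relative to their sum. Let $\gamma$ be the image of this sum under $w$. It is a measure on the simplex. We remove its mass at the vertices, since inputs which identify $x$ incur no loss. Two schemes are *equivalent* if they have the same $\gamma$, which means that they agree after reduction to sufficient statistics.

For a measure $\mu$ with marginals $\mu^i$, put $h_d(\mu)=\sum_ih(\mu^i)$. The least total reconstruction loss is
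$$\mathcal R(\mu)=\int h_d(w\mu)\,\gamma(dw),$$
where $w\mu$ is the pointwise product. If $\mathcal R$ is finite, it is continuous and vanishes at point masses. Exactness in the sense of Section 2.2 therefore takes the form
$$\mathcal R(\mu)=H(\mu)\quad\text{for all }\mu, \tag{7}$$
where $H$ is the Shannon entropy, extended homogeneously. We use (7) as the definition in this section. When $\mathcal R$ is $C^2$ and $|\mathcal X|\ge3$, Lemma 1 shows that (7) is equivalent to efficiency up to scale.

A family of channels $(W_t)_{t>0}$ on $\Sigma$, each with distinct rows, is *infinitely divisible* if conditionally independent outputs of $W_s$ and $W_t$ are together equivalent to an output of $W_{s+t}$. This notion is due to Le Cam (1986). The *information rate* of the family is $\lim_{t\downarrow0}I(p;W_t)/t$, where $I$ denotes mutual information. Accumulating independent likelihood vectors gives a Markov process, and read backwards this is a noising process with channels $W_t$.

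**Theorem 2.** *Let $h$ be the Bayes risk of a regular loss.*

*(a) For each $d$, there is at most one exact corruption scheme up to equivalence.*

*(b) Exact schemes exist for infinitely many $d$ if and only if $h$ is the information rate of an infinitely divisible family $(W_t)$. They then exist for all $d$ and are given by $\int_0^\infty W_t^{\otimes d}\,dt$, with $t$ included in the input.*

*(c) In that case there are a map $z:\Sigma\to\mathbb R^{|\Sigma|}$ and a measure $\Gamma$ on $[0,|\Sigma|]^\Sigma$, with $\int|r-\mathbf 1|^2\,\Gamma(dr)<\infty$, such that every probability vector $p$ satisfies*
$$h(p)=\tfrac12\operatorname{Var}_p(z)+\int\operatorname{Ent}_p(r)\,\Gamma(dr). \tag{8}$$
*Here $\operatorname{Var}_p$ is the total variance and $\operatorname{Ent}_p(r)=\sum_xp_x\psi(r_x)-\psi(\sum_xp_xr_x)$.*

The terms in (8) are the Bayes risks of squared error and of Poisson losses, so the losses of Section 3 reappear as a conclusion. The sufficiency in (b) follows the incremental channel argument of Guo et al. (2005), and for Lévy channels see Jiao et al. (2017). The new statements are necessity and uniqueness. The proof is in Appendix D.

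**Example 4 (The loss determines the noise).** Cross-entropy on clean tokens is the information rate of revealing each token at an exponential time. So independent masking, with the weights of masked diffusion, is the only exact scheme for this loss. Likewise the Poisson loss forces Poisson counts, and squared error in an embedding forces Gaussian noise in that embedding. The Brier score is thus exact only with Gaussian noise on one-hot vectors.

**Example 5 (Losses with no suitable noise).** Along an edge of the simplex, (8) extends analytically from $(0,1)$ to the upper half-plane. The Bayes risks of absolute error and zero–one loss have kinks. That of the spherical score is $1-\|p\|_2$, which has a branch point at $(1+\mathrm i)/2$. For each of these losses and all large $d$, no corruption scheme is exact.

## 5. The efficiency of masked objectives

For masked prediction, the flow of Section 3.3 lives on a finite graph, and we can quantify the effect of violating conservation. Let $\mathcal X=\Sigma^d$ with $3\le|\Sigma|<\infty$. For $B\subsetneq A\subseteq[d]$, predict $X_A$ from $X_B$ by a conditional distribution $b_{B,A}$. Use cross-entropy with weights $c(B,A)\ge0$, not all zero. This covers every composite likelihood formed from coordinate marginals and conditionals with non-negative weights. Write $\operatorname{Exc}(\mu,b)$ for the excess risk under $\mu$.

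A *cut* is a family $\mathcal U$ of subsets of $[d]$ which is closed under taking supersets, contains $[d]$ and does not contain $\emptyset$. Its capacity is
$$\sum_{B\notin\mathcal U,\;A\in\mathcal U}c(B,A).$$
Let $c_-$ and $c_+$ be the smallest and largest capacities.

**Theorem 3.** *(a) The infimum of the efficiency (2), over distributions with full support and all directions, is*
$$\frac{4c_-c_+}{(c_-+c_+)^2}.$$

*(b) If $c_->0$, there is a random schedule of unmasking and remasking steps, depending only on $c$, whose output law $p_b$ satisfies*
$$\operatorname{KL}(\mu\|p_b)\le\operatorname{Exc}(\mu,b)/c_-\quad\text{for all }\mu\text{ and }b.$$
*No map $b\mapsto p_b$ satisfies this with a constant smaller than $1/c_-$. If $c_-=0$, none satisfies it with a finite constant.*

The proof is in Appendix E.

**Example 6 (Reweighted masked diffusion).** In random-order autoregression, give weight $w_k$ to the prediction made after $k$ tokens have been revealed. Each order crosses each cut once, so $c_-=\min w_k$ and $c_+=\max w_k$. Omitting a single mask size makes the worst-case efficiency zero.

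**Example 7 (Remasking).** For $d=3$, give unit weight to predicting $X_1$, $X_2\mid X_1$, $X_3\mid X_2$ and $X_1\mid X_2,X_3$. These tasks contain no autoregressive order. Nevertheless $c_-=1$ and $c_+=2$, so the worst-case efficiency is $8/9$. The optimal sampler performs the four predictions in turn, and remasks the first token after the second prediction.

## 6. Discussion

We have shown that DMMs account for all efficient objectives in two broad classes: general tasks with standard losses, and token reconstruction with a general fixed loss. Searching for a new efficient objective in either class is therefore the same as searching for a new noising process.

Some restriction is needed. If the loss may vary freely with the noise level, an exact objective can follow a schedule that no Markov process can. To see this, take $\Sigma=\{\pm1\}$. With probability $r$ observe a bit having correlation $\theta$ with the token, and otherwise observe nothing. For a token with mean $u$, the mutual information $j(u)$ satisfies
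$$-j''(u)=\frac{r\theta^2}{1-\theta^2u^2}.$$
Move $(r,\theta)$ from $(1,1)$ to $(1/4,1)$, then along $r\theta^2=1/4$ to $(1,1/2)$, and then to $(1,0)$. Along this path $-j''$ is non-increasing. Hence $h_t=-\partial_tj$ is concave, and so is the Bayes risk of a proper loss. The chain rule, used as in the area theorem of Méasson et al. (2009), gives
$$H(X)=\int\sum_i\mathbb E\,h_t\big(\mathbb E[X_i\mid Y_t^{-i}]\big)\,dt,$$
where $Y_t^{-i}$ denotes the observations of the other tokens. This objective is exact. However, the total variation distance $r\theta$ between the rows of the channel doubles on the middle leg, which adding noise cannot achieve.

Our results have other limits. Theorem 1 is an existence statement, and its process need not be Feller or cheap to simulate. Efficiency refers to the optimal predictors of a parametric model, with the corruption averaged out. It does not say which DMM is easiest for a neural network to learn. Finally, we do not know a version of Theorem 3 for general tasks.

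## References

Aharoni, Z. and H. D. Pfister (2026). Conservation laws for diffusion models. *arXiv:2607.10067*.

Atar, R. and T. Weissman (2012). Mutual information, relative entropy, and estimation in the Poisson channel. *IEEE Trans. Inf. Theory 58*.

Bansal, A. et al. (2023). Cold diffusion: inverting arbitrary image transforms without noise. *NeurIPS*.

Benton, J., Y. Shi, V. De Bortoli, G. Deligiannidis and A. Doucet (2024). From denoising diffusions to denoising Markov models. *J. R. Stat. Soc. B 86*. arXiv:2211.03595.

Besag, J. (1975). Statistical analysis of non-lattice data. *The Statistician 24*.

Bhatt, A. G. and V. S. Borkar (1996). Occupation measures for controlled Markov processes: characterization and optimality. *Ann. Probab. 24*.

Borkar, V. S. (1991). On extremal solutions to stochastic control problems. *Appl. Math. Optim. 24*.

Cai, Y. and J. Q. Shi (2026). An identifiability theory of masked prediction: mode blindness and mask schedules. *arXiv:2608.01383*.

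Casado Noguerales, R., B. Schölkopf, T. Hofmann and A. Raoufi (2026). What does a discrete diffusion model learn? One reverse process in three coordinates. *arXiv:2607.05381*.

Chen, Y. and R. Eldan (2022). Localization schemes: a framework for proving mixing bounds for Markov chains. *FOCS*.

Chewi, S., A. Kalavasis, A. Mehrotra and O. Montasser (2025). DDPM score matching and distribution learning. *arXiv:2504.05161*.

Devlin, J., M.-W. Chang, K. Lee and K. Toutanova (2019). BERT: pre-training of deep bidirectional transformers for language understanding. *NAACL*.

Ethier, S. N. and T. G. Kurtz (1986). *Markov Processes: Characterization and Convergence*. Wiley.

Godambe, V. P. (1960). An optimum property of regular maximum likelihood estimation. *Ann. Math. Statist. 31*.

Guo, D., S. Shamai and S. Verdú (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory 51*.

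Ho, J., A. Jain and P. Abbeel (2020). Denoising diffusion probabilistic models. *NeurIPS*.

Jacod, J. and A. N. Shiryaev (2003). *Limit Theorems for Stochastic Processes*. Springer.

Jiao, J., K. Venkat and T. Weissman (2017). Relations between information and estimation in discrete-time Lévy channels. *IEEE Trans. Inf. Theory 63*.

Koehler, F., A. Heckett and A. Risteski (2023). Statistical efficiency of score matching: the view from isoperimetry. *ICLR*.

Kong, X., R. Brekelmans and G. Ver Steeg (2023). Information-theoretic diffusion. *ICLR*.

Kurtz, T. G. and R. H. Stockbridge (1998). Existence of Markov controls and characterization of optimal Markov controls. *SIAM J. Control Optim. 36*.

Kurtz, T. G. and R. H. Stockbridge (2001). Stationary solutions and forward equations for controlled and singular martingale problems. *Electron. J. Probab. 6*. See also arXiv:1707.09209, Theorem 1.8.

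Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer.

Li, Y. et al. (2024). Promises and pitfalls of generative masked language modeling: theoretical framework and practical guidelines. *ICML*.

Lindsay, B. G. (1988). Composite likelihood methods. *Contemp. Math. 80*.

Mardia, K. V., J. T. Kent, G. Hughes and C. C. Taylor (2009). Maximum likelihood estimation using composite likelihoods for closed exponential families. *Biometrika 96*.

Méasson, C., A. Montanari, T. Richardson and R. Urbanke (2009). The generalized area theorem and some of its consequences. *IEEE Trans. Inf. Theory 55*.

Montanari, A. (2023). Sampling, diffusions, and stochastic localization. *arXiv:2305.10690*.

Ren, Y., G. M. Rotskoff and L. Ying (2025). A unified approach to analysis and design of denoising Markov models. *arXiv:2504.01938*.

Song, Y., J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon and B. Poole (2021). Score-based generative modeling through stochastic differential equations. *ICLR*.

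Varin, C., N. Reid and D. Firth (2011). An overview of composite likelihood methods. *Statist. Sinica 21*.

Verdú, S. (2010). Mismatched estimation and relative entropy. *IEEE Trans. Inf. Theory 56*.

Vincent, P., H. Larochelle, Y. Bengio and P.-A. Manzagol (2008). Extracting and composing robust features with denoising autoencoders. *ICML*.

## A. Proof of Lemma 1

If $G''=cJ$ with $c>0$, then $V_f(g)=c^2J_f(g,g)$ by Cauchy–Schwarz, and the objective is efficient.

Conversely, suppose that it is efficient and fix $f$. Let $J_f(g,g)=1$ and $J_f(g,k)=0$. For all real $t$,
$$\{G''_f(g,g)+tG''_f(g,k)\}^2\le G''_f(g,g)^2\{1+t^2J_f(k,k)\}.$$
Since $G''_f(g,g)>0$, this forces $G''_f(g,k)=0$.

If $g$ and $k$ both have unit $J_f$-norm, then $g+k$ and $g-k$ are $J_f$-orthogonal, so $G''_f(g,g)=G''_f(k,k)$. Hence $G''_f=c(f)J_f$ with $c(f)>0$.

Restrict to a plane spanned by two directions which are independent in $L^2(\nu)$. There $c$ is continuous, and $J$ is a smooth invertible $2\times2$ matrix. Both $J$ and $cJ$ are Hessians, so in the sense of distributions
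$$(\partial_lc)J_{ij}=(\partial_ic)J_{lj}.$$
Multiplying by $(J^{-1})_{ij}$ and summing gives $2\partial_lc=\partial_lc$. Thus $c$ is constant on each such plane, and hence on $\mathcal P$. Finally, $G$ and $\nu(f\log f)$ both vanish to first order at $f=1$, so $G(f)=c\,\nu(f\log f)$. ∎

## B. Construction of the Markov representation

### B.1. Stochastic process theory

We use the following case of the results of Kurtz and Stockbridge (1998, 2001). The càdlàg versions exist by Ethier and Kurtz (1986, Theorem 4.3.6).

**Theorem 4.** *Let $S$ and $U$ be compact metric spaces. Let $\mathcal D\subset C(S)$ be an algebra which contains the constants and separates points. Let $A:\mathcal D\to C(S\times U)$ be linear, with $A1=0$ and $A_uF(z)\le0$ whenever $z$ maximises $F$.*

*(a) Suppose that a probability measure $\lambda(dz)\chi(z,du)$ integrates every $AF$ to zero. Then there is a stationary càdlàg process $Z$ with marginal $\lambda$ such that*
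$$F(Z_t)-\int_0^t\!\int A_uF(Z_s)\,\chi(Z_s,du)\,ds$$
*is a martingale for every $F\in\mathcal D$.*

*(b) Suppose that a measurable family of probability measures $\omega_t=\lambda_t(dz)\chi_t(z,du)$ satisfies $\lambda_t(F)=\lambda_0(F)+\int_0^t\omega_s(AF)\,ds$ for all $F\in\mathcal D$. Then there is a càdlàg process with marginals $\lambda_t$ having the same martingale property, with $\chi_s$ in place of $\chi$.*

### B.2. Tasks as controls

Assume that the objective is exact. Put $\|\sigma\|^2=\sum_k2^{-k}\sigma(g_k)^2$ and $\bar m(de)=\|\sigma_e\|^2m(de)$. Applying (6) to $F=\pi(g_k)^2$ shows that $\bar m$ is finite.

Embed $\Delta$ in $[-1,1]^{\mathbb N}\subset\mathbb T=(\mathbb R/4\mathbb Z)^{\mathbb N}$ by $\pi\mapsto(\pi(g_k))_k$. Test functions are then the restrictions of smooth functions of finitely many coordinates of $\mathbb T$. For $u=(\theta,s)$ in the compact space $U_0=\prod_k[-2^{k/2},2^{k/2}]\times[0,2]$, define
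$$A_uF(z)=\int_0^1(1-r)\,\partial_\theta^2F(z+rs\theta)\,dr.$$
This is continuous in $(z,u)$. It equals $\frac12\partial_\theta^2F(z)$ when $s=0$, and $\{F(z+s\theta)-F(z)-s\partial_\theta F(z)\}/s^2$ otherwise. It is therefore non-positive at a maximum of $F$.

Give task $e$ the control $u_e=\big((\sigma_e(g_k))_k/\|\sigma_e\|,\ \iota_e\|\sigma_e\|\big)$. Then $A_eF=\|\sigma_e\|^2A_{u_e}F(\pi_e)$. If $\Lambda$ is the image of $\bar m$ under $e\mapsto(\pi_e,u_e)$, Lemma 2 reads
$$\Lambda(AF)=\rho(F)-F(\nu). \tag{9}$$
The idle control $o=(0,0)$ has $A_o=0$ and is not charged by $\Lambda$.

### B.3. Introducing time

Add an isolated state $\dagger$ and an isolated control $*$. Set $A_uF(\dagger)=0$ for $u\in U_0$, and
$$A_*F(z)=F(\dagger)-F(z)\quad(z\in\mathbb T),\qquad A_*F(\dagger)=F(\nu)-F(\dagger).$$
By (9), the finite measure
$$\lambda(dz)\chi(z,du)=\Lambda+\rho\otimes\delta_*+\delta_{(\dagger,*)}$$
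integrates every $AF$ to zero. Let $C$ be its mass. Theorem 4(a) gives a stationary process $Z$ with marginal $\lambda/C$. By right-continuity it stays in the closed set $\Delta\cup\{\dagger\}$.

Let $\tau_1<\tau_2<\cdots$ be the positive times at which $Z$ leaves $\dagger$. They are locally finite because $\dagger$ is isolated. From now on take $F(\dagger)=0$. Integrating $\mathbf 1\{Z_{s-}=\dagger\}$ against the martingale for $F$ gives
$$\mathbb E\sum_{\tau_j\le1}F(Z_{\tau_j})=F(\nu)/C.$$
Let $Z^{(j)}$ be the path after $\tau_j$, killed on its return to $\dagger$. The last display shows that $C\,\mathbb E\sum_{\tau_j\le1}\delta_{Z^{(j)}}$ is a probability law on paths starting at $\nu$. Let $\mu_t$ be its marginal on $\Delta$ at time $t$. By optional stopping,
$$\mu_t(F)=F(\nu)+\int_0^t\!\!\int\Big\{\int_{U_0}A_uF(z)\,\chi(z,du)-\chi(z,*)F(z)\Big\}\mu_s(dz)\,ds. \tag{10}$$

The excursions occupy disjoint time intervals. So for $b\ge0$ on $\Delta$, integer $T$ and $T'>0$, stationarity gives
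$$T\int_0^{T'}\mu_t(b)\,dt\le(T+T')\lambda(b).$$
Letting $T\to\infty$ and then $T'\to\infty$, we get $\int_0^\infty\mu_t\,dt\le\lambda$. In particular $\mu_t(1)\downarrow0$, and
$$\Big(\int_0^\infty\mu_t\,dt\Big)\chi=\Lambda'+\rho'\otimes\delta_*,\qquad\Lambda'\le\Lambda,\quad\rho'\le\rho.$$

We now show that no part of the flow has been lost. Letting $t\to\infty$ in (10) gives $\Lambda'(AF)=\rho'(F)-F(\nu)$. Taking $F=1$ on $\mathbb T$ shows that $\rho'=\rho$. Hence $(\Lambda-\Lambda')(AF)=0$ for every test function. For $F=\pi(g_k)^2$ we have $A_uF=\theta_k^2$, $\Lambda$-almost everywhere. Since $\sum_k2^{-k}\theta_k^2=1$, $\Lambda$-almost everywhere, it follows that $\Lambda'=\Lambda$.

Call a measurable family $\omega=(\omega_t)$ of probability measures on $\Delta\times U_0$ an *evolution* if, for all test functions,
$$\omega_t(F)=F(\nu)+\int_0^t\omega_s(AF)\,ds. \tag{11}$$
Form $\omega^0_t$ from $\mu_t\chi$ by replacing the control $*$ with $o$, and then adding the killed mass $\int_0^t\chi(z,*)\mu_s(dz)\,ds$ with control $o$. By (10), $\omega^0$ is an evolution. Its state marginal tends to $\rho$, and $\int_0^\infty\omega^0_t\,dt=\Lambda$ on $\{u\ne o\}$.

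### B.4. The Markov property

We use the idea that extremal solutions are Markov, which is due to Borkar (1991); see also Bhatt and Borkar (1996).

Identify an evolution with the probability measure $e^{-t}dt\,\omega_t$. The integrated form of (11) is preserved by weak limits, and a solution for almost all $t$ has a version that solves it for all $t$. So the evolutions form a compact, convex, metrisable set. By Choquet's theorem, $\omega^0=\int\omega\,Q(d\omega)$ for a probability measure $Q$ on its extreme points.

Fix an extreme point $\omega$, and let $\Pi$ be the process given by Theorem 4(b), with natural filtration $(\mathcal F_t)$. Let $\xi$ be $\mathcal F_t$-measurable, with $|\xi|\le1$ and $\mathbb E[\xi\mid\Pi_t]=0$. Put $\omega_s^\pm=\omega_s$ for $s\le t$, and
$$\omega^\pm_s(dz,du)=\mathbb E[1\pm\xi;\ \Pi_s\in dz]\;\omega_s(du\mid z),\qquad s>t.$$
The two definitions agree at $s=t$, so the martingale property shows that $\omega^\pm$ are evolutions. Their average is $\omega$, and hence both equal $\omega$. Thus $\mathbb E[\xi F(\Pi_s)]=0$ for all $s\ge t$ and all test functions $F$. Since $\xi$ was arbitrary, $\Pi$ is Markov.

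Choose the disintegrations $\omega_t(du\mid z)$ jointly Borel. The set of pairs consisting of an evolution and a path law as in Theorem 4(b) is Borel, because it is defined by countably many expectations. The Jankov–von Neumann theorem therefore selects a path law $Q$-measurably in $\omega$.

Draw $\omega\sim Q$, and then draw $\Pi$ from the selected law. The pair $(\omega,\Pi_t)$ is Markov. Each $\Pi_t(g_k)$ is a bounded martingale, so $\Pi_t$ converges. Its limit has law $\rho$, and so is a point mass.

Finally, disintegrate $\bar m$ over $(\pi_e,u_e)$, using the zero measure on the exceptional null set, and define
$$\eta(t,\omega,z;de)=\int_{u\ne o}\|\sigma_e\|^{-2}\,\bar m(de\mid z,u)\;\omega_t(du\mid z).$$
The relation $A_eF=\|\sigma_e\|^2A_{u_e}F(\pi_e)$ gives Definition 2(b). The identity $\int\omega^0_t\,dt=\Lambda$ on $\{u\ne o\}$ gives Definition 2(c). ∎

## C. Proof of Proposition 1

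### C.1. The driving noise

By Definition 2, $M^k=\Pi(g_k)$ is a bounded martingale and $\int\sigma_e(g_k)^2\,dm\le1$. In particular $\eta_t(\|\sigma\|^2)<\infty$ for almost every $t$.

A martingale problem of this form identifies the semimartingale characteristics of $(M^1,\dots,M^n)$ for each $n$ (Jacod and Shiryaev, 2003, Theorem II.2.42). The continuous parts have covariations $\int\eta_t(\mathbf 1_{\mathcal T_{\rm sq}}\sigma(g_j)\sigma(g_k))\,dt$. The compensator of the jumps of $\Pi$ is the image of $\mathbf 1_{\mathcal T_{\rm ra}}\eta_t\,dt$ under $e\mapsto\sigma_e$.

Using independent randomness, mark each jump with a task drawn from the conditional law of $\mathbf 1_{\mathcal T_{\rm ra}}\eta_t$ given that $\sigma_e$ equals the jump. The marked point process has compensator $\mathbf 1_{\mathcal T_{\rm ra}}\eta_t\,dt$. Let $\tilde n$ be its compensated version.

Next, apply Gram–Schmidt in $L^2(\mathbf 1_{\mathcal T_{\rm sq}}\eta_t)$, allowing zero vectors. Apply it first to $\sigma(g_1),\sigma(g_2),\dots$, and then to the functions $\|\sigma\|\mathbf 1_D$ with $D$ in a countable generating algebra. This gives predictable families $(\phi_j)$ and $(\phi'_j)$ on $\mathcal T_{\rm sq}$, whose non-zero members form an orthonormal basis.

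Each $\phi_j$ is a linear combination of $\sigma(g_1),\dots,\sigma(g_j)$. Let $B^j$ be the stochastic integral of the same coefficients against the continuous part of $(M^1,\dots,M^j)$. Let $\tilde B^j$ be new independent Brownian motions. For $b\in L^2(m)$, set
$$N_t(b)=\int_0^t\!\!\int b\,d\tilde n+\sum_j\int_0^t\eta_s(b\phi_j)\,dB^j_s+\sum_j\int_0^t\eta_s(b\phi'_j)\,d\tilde B^j_s.$$
Parseval's identity and Definition 2(c) give
$$\langle N(b),N(b')\rangle_t=\int_0^t\eta_s(bb')\,ds,\qquad\mathbb E[N_\infty(b)N_\infty(b')]=m(bb'). \tag{12}$$
Also $M^k=\nu(g_k)+N(\sigma(g_k))$, since the difference has no jumps and zero quadratic variation.

Let $L^a$ be the terminal value of the stochastic exponential of $N(a)$. By Itô's formula, the martingale part of $F(\Pi)$ is $N(\nabla F)$. So Girsanov's theorem and (12) give the generator (4) whenever $\mathbb EL^a=1$.

### C.2. The ELBO

For $g=g_k$ we have
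$$g(X)=\nu(g)+N_\infty(\sigma(g)),\qquad\Pi_t(g)=\mathbb E[g(X)\mid\mathcal F_t]. \tag{13}$$
These identities are linear in $g$, and they are preserved by bounded pointwise limits. Indeed, along such a limit $\sigma_e(g)$ converges for every $e$, and it is Cauchy in $L^2(m)$ by (12). Hence (13) holds for all bounded measurable $g$.

Let $M_t=1+N_t(\sigma(f))=\mathbb E[f(X)\mid\mathcal F_t]$. For $\eta_t(de)\,dt\,d\mathbb P$-almost every point, we have $\pi_e(f)=M_{t-}$ and so $\sigma_e(f)=M_{t-}a_f(e)$. By (12), $dM=M_-\,dN(a_f)$. Therefore $L^{a_f}=f(X)$, which says that $\mathbb P^{a_f}=\mathbb P_f$.

For any predictor, $\ell_a\in L^2(m)$ and $\kappa_a\in L^1(m)$. The formula for the stochastic exponential gives
$$\log L^a=N_\infty(\ell_a)-\int_0^\infty\eta_t(\kappa_a)\,dt.$$
Using (12), (13) and Definition 2(c), we obtain
$$\mathbb E[f(X)\log L^a]=\int\{\sigma_e(f)\ell_a(e)-\pi_e(f)\kappa_a(e)\}\,m(de)=-R(f,a).$$
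This is the first identity. Taking $a=a_f$ gives exactness, and subtraction gives the formula for $\operatorname{KL}(\mathbb P_f\|\mathbb P^a)$. The inequality follows from $\mathcal E\le\log p_a$. ∎

## D. Proof of Theorem 2

The plan is to read (7) as a multiplicative convolution equation and diagonalise it. An exact scheme in dimension $d$ then supplies a resolvent of the required noising process.

### D.1. Two transforms

For a probability vector $\alpha$, write $w^\alpha=\prod_xw_x^{\alpha_x}$, with $0^0=1$. Call $\alpha$ *non-degenerate* if it is not a point mass. The Hellinger transform of a scheme is $\hat\gamma(\alpha)=\int w^\alpha\,\gamma(dw)$. By homogeneity it can be computed from densities relative to any dominating measure. It is multiplicative over conditionally independent observations.

If $\hat\gamma$ is finite for all non-degenerate $\alpha$, then it determines $\gamma$. For $\alpha$ of full support it is a Laplace transform in the log-ratios of $w$, and so determines $\gamma$ on the open simplex. We subtract this part and continue through the smaller faces.

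Now let $\alpha$ have support $S$ with $|S|\ge2$. Let $u$ be a function on $[0,\infty)^S$ which is homogeneous of degree one, zero on the axes, and Hölder continuous as in Section 4. Define
$$Du(\mu)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}u(\mu\mathbf 1_T),\qquad M_\alpha u=\int Du(\mu)\,\mu^{-\alpha}\,d^\times\mu.$$
Here $d^\times\mu$ is Haar measure on positive vectors modulo scaling. That is, we fix any one coordinate at one and use $\prod d\mu_x/\mu_x$ on the others.

Pairing the terms which differ in the smallest coordinate gives $|Du(\mu)|\le C_\varepsilon(\min\mu)^{1-\varepsilon}(\max\mu)^\varepsilon$. With $\alpha_*=\min_S\alpha$, the integrand is thus at most $C_\varepsilon(\min\mu/\max\mu)^{\alpha_*-\varepsilon}$ in absolute value. This is integrable for $\varepsilon<\alpha_*$. A change of variables gives
$$M_\alpha[u(w\,\cdot)]=w^\alpha M_\alpha u. \tag{14}$$
The same identity holds with $|Du|$ in place of $Du$. If $w$ vanishes somewhere on $S$, both sides are zero.

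**Lemma 3.** *We have $M_\alpha H\ne0$. Put $\Psi_u(\alpha)=M_\alpha u/M_\alpha H$, and $\Psi_u=0$ at point masses. Then every map $\phi$ between finite sets satisfies $\Psi_{u\circ\phi_*}(\alpha)=\Psi_u(\phi_*\alpha)$, where $\phi_*$ denotes the image measure.*

*Proof.* Suppose first that $|S|\ge3$ and that $\phi$ merges just two points $x,y$, with $\alpha_x=a$ and $\alpha_y=b$. Fix a third coordinate at one. Let $v(r)$ denote $Du$ as a function of the merged coordinate. Then
$$D(u\circ\phi_*)(\mu)=v(\mu_x+\mu_y)-v(\mu_x)-v(\mu_y).$$
Substitute $\mu_x=rp$ and $\mu_y=r(1-p)$, and integrate over $p$ last. We obtain
$$M_\alpha(u\circ\phi_*)=M_{\phi_*\alpha}u\,\int_0^1\frac{1-p^{a+b}-(1-p)^{a+b}}{p^{a+1}(1-p)^{b+1}}\,dp.$$
The integral is finite, and it is strictly negative because $0<a+b<1$.

By iteration, for any $\phi$ which is non-constant on $S$, we have $M_\alpha(u\circ\phi_*)=C\,M_{\phi_*\alpha}u$ with $C\ne0$ independent of $u$. Moreover, $H-H\circ\phi_*$ is a sum of terms which each depend on only one fibre of $\phi$, so $D$ annihilates it. Hence $M_\alpha H=C\,M_{\phi_*\alpha}H$.

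On two points $DH=H>0$, so merging down to two points shows that $M_\alpha H\ne0$. Dividing gives the claimed identity. If $\phi$ is constant on $S$, both sides vanish. ∎

### D.2. Uniqueness

Write $\Psi=\Psi_h$, and suppose that (7) holds. If $|S|=2$, then $Dh_d=h_d\ge0$. Tonelli's theorem and (14) give $\hat\gamma(\alpha)M_\alpha h_d=M_\alpha H\in(0,\infty)$, so $\hat\gamma(\alpha)<\infty$.

Every non-degenerate $\alpha$ is a convex combination of its normalised restrictions to pairs in $S$. Since $w^\alpha$ is convex in $\alpha$, it follows that $\hat\gamma(\alpha)<\infty$ in general.

We may therefore apply $M_\alpha$ to (7) and use Fubini's theorem. By (14) and Lemma 3,
$$\hat\gamma(\alpha)\sum_{i=1}^d\Psi(\alpha^i)=1 \tag{15}$$
for all non-degenerate $\alpha$ on $\Sigma^d$, where $\alpha^i$ are the marginals. This determines $\gamma$ and proves (a). Taking $\alpha$ supported on the diagonal also shows that $\Psi>0$ except at point masses.

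### D.3. Necessity

Fix a non-degenerate $\beta$ on $\Sigma$. Given an exact scheme in dimension $d\ge2$, put $\lambda=(d-1)\Psi(\beta)$, and for $x\in\Sigma$ define
$$K_\lambda(x,dw)=\lambda\prod_{x'\in\Sigma^{d-1}}w(x,x')^{\beta^{\otimes(d-1)}(x')}\;\gamma(dw).$$
By (15), the Hellinger transform of $K_\lambda$ at any probability vector $\alpha$ on $\Sigma$ is
$$\lambda\,\hat\gamma(\alpha\otimes\beta^{\otimes(d-1)})=\frac{\lambda}{\lambda+\Psi(\alpha)}.$$
At $\alpha=\delta_x$ this equals one, so $K_\lambda$ is a channel.

Take $\lfloor\lambda t\rfloor$ conditionally independent outputs of $K_\lambda$, and let $d\to\infty$ through the available dimensions. The Hellinger transforms converge to $e^{-t\Psi}$. The associated measures on the simplex, with the vertices included, all have mass $|\Sigma|$, and $w^\alpha$ is continuous in $w$. A subsequential limit is therefore a channel $W_t$ with transform $e^{-t\Psi}$.

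These channels form an infinitely divisible family. They depend continuously on $t$ and become uninformative as $t\downarrow0$. Their rows are distinct because $\Psi>0$.

The transform of $W_t^{\otimes d}$ is $\exp\{-t\sum_i\Psi(\alpha^i)\}$. Hence $\int_0^\infty W_t^{\otimes d}\,dt$ satisfies (15), and so it is equivalent to the given exact scheme.

Apply (7) to data in which only the first token is random, with law $p$. If $p_s$ denotes the posterior after $W_s$, this gives
$$H(p)=\int_0^\infty\mathbb E\,h(p_s)\,ds.$$
Applying the same identity to $p_t$, averaging and subtracting, we find $I(p;W_t)=\int_0^t\mathbb E\,h(p_s)\,ds$. Since $h$ is continuous, it is the information rate of $(W_t)$.

### D.4. Sufficiency

Suppose that $h$ is the information rate of $(W_t)$. Since $I(p;W_{2s})\le2I(p;W_s)$, Dini's theorem shows that $I(p;W_s)/s\to h(p)$ uniformly along $s=2^{-n}$.

For the output $Y$ of $W_s^{\otimes d}$, the chain rule gives $I(X;Y)=\sum_iI(X_i;Y_i\mid Y_{<i})$. This is $O(s)$, so by Pinsker's inequality the conditional laws of $X_i$ given $Y_{<i}$ approach the marginals. Consequently, uniformly in $\mu$,
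$$I(\mu;W_s^{\otimes d})=s\{h_d(\mu)+o(1)\}.$$
Let $\mu_t$ be the posterior after $W_t^{\otimes d}$. For integer $T$, split $W_T$ into $T/s$ independent observations and use the chain rule again. By concavity $\mathbb E\,h_d(\mu_t)$ is monotone in $t$, so the resulting Riemann sums converge and
$$I(\mu;W_T^{\otimes d})=\int_0^T\mathbb E\,h_d(\mu_t)\,dt.$$
The rows of $W_1$ are distinct, so the left side tends to $H(\mu)$ as $T\to\infty$. This is (7), and (b) is proved.

### D.5. The form of the loss

Let $r$ be the vector of densities of the rows of $W_t$ relative to their average, and let $\Gamma_t$ be its law under that average. Then $I(p;W_t)=\int\operatorname{Ent}_p(r)\,\Gamma_t(dr)$. Pinsker's inequality with $p$ uniform shows that the measures $t^{-1}|r-\mathbf 1|^2\,\Gamma_t$ have bounded mass as $t\downarrow0$.

Regard them as measures on the compact closure of the set of pairs $(r,\theta)$ with $\theta=(r-\mathbf 1)/|r-\mathbf 1|$, and take a subsequential limit. The function $\operatorname{Ent}_p(r)/|r-\mathbf 1|^2$ extends continuously to this closure, with value $\frac12\operatorname{Var}_p(\theta)$ at $r=\mathbf 1$.

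The part of the limit on $\{r\ne\mathbf 1\}$ gives the integral in (8). The remaining part gives the variance term, where $z$ is any embedding whose Gram matrix is the integral of $\theta\theta^\top$ over that part. ∎

## E. Proof of Theorem 3

*Efficiency.* In $L^2(\mu)$, let $E_A$ be conditional expectation given $X_A$, and put
$$T=\sum c(B,A)(E_A-E_B).$$
For the centred score $s=g/f$, the Fisher information of $X_A$ is $\|E_As\|^2$. Hence $G''_f(g,g)=\langle s,Ts\rangle$ and $V_f(g)=\|Ts\|^2$, so
$$\operatorname{eff}=\frac{\langle s,Ts\rangle^2}{\|s\|^2\|Ts\|^2}.$$
For $0<y<\|s\|^2$, the family $\{A:\|E_As\|^2>y\}$ is a cut. The integral over $y$ of its capacity is $\langle s,Ts\rangle$. So $T$ has spectrum in $[c_-,c_+]$ on centred functions. Thus $(T-c_-)(c_+-T)\ge0$ there, which gives
$$(c_-+c_+)\langle s,Ts\rangle\ge\|Ts\|^2+c_-c_+\|s\|^2\ge2\sqrt{c_-c_+}\,\|Ts\|\,\|s\|.$$
This is Kantorovich's inequality, and it proves the lower bound in (a).

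*Sharpness.* Let $\mathcal U_1$ and $\mathcal U_2$ be cuts of capacities $c_-$ and $c_+$, and call three of the letters $0,1,2$. For $j=1,2$, let $\mathbf j=(j,\dots,j)$. Define $\mu_\varepsilon$ by normalising the following weights:

- weight $1$ on each string $j\mathbf 1_A$ with $j\in\{1,2\}$ and $A\notin\mathcal U_j$;
- weight $\varepsilon$ on each of $\mathbf 1$ and $\mathbf 2$;
- weight $\varepsilon^2$ on all other strings.

Since cuts are closed under taking supersets, a string of weight one agrees with $\mathbf j$ on $A$ if and only if $A\notin\mathcal U_j$.

Let $s_j$ be the indicator of $\mathbf j$, scaled to have unit norm. As $\varepsilon\to0$,
$$\|E_As_j\|^2=\mu_\varepsilon(X=\mathbf j\mid X_A=\mathbf j_A)\to\mathbf 1\{A\in\mathcal U_j\}.$$
Since the $E_A$ are orthogonal projections, $\|Ts_1-c_-s_1\|\to0$ and $\|Ts_2-c_+s_2\|\to0$. The functions $s_1,s_2$ are orthogonal and their means tend to zero. The efficiency for the centred version of $s_1+\delta s_2$ therefore tends to
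$$\frac{(c_-+\delta^2c_+)^2}{(1+\delta^2)(c_-^2+\delta^2c_+^2)}.$$
Take $\delta^2=c_-/c_+$ if $c_->0$, and let $\delta\downarrow0$ otherwise. This proves (a).

*Sampling.* Form a network on the subsets of $[d]$. For each $B\subsetneq A$, include an edge $B\to A$ of capacity $c(B,A)$ and an edge $A\to B$ of infinite capacity. The finite cuts between $\emptyset$ and $[d]$ are exactly the cuts of Section 5. By the max-flow min-cut theorem there is a flow of value $c_-$. Decomposing it into simple paths gives a random path from $\emptyset$ to $[d]$ which uses $B\to A$ with probability at most $c(B,A)/c_-$.

The sampler follows this path. It draws from $b_{B,A}$ on an upward edge and erases coordinates on a downward edge. Consider the divergence from the marginal of $\mu$ on the current set to the law of the current sample. By the chain rule, an upward edge increases it by the unweighted excess risk of that task. By data processing, a downward edge does not increase it. Averaging over paths and using convexity proves the bound in (b).

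Conversely, suppose that some map $b\mapsto p_b$ satisfies the bound with a finite constant $C$. If $b$ consists of the conditionals of $\mu_\varepsilon$, then $\operatorname{Exc}(\mu_\varepsilon,b)=0$, so $p_b=\mu_\varepsilon$.

Now take $\mu=\delta_{\mathbf 1}$. The divergence between the marginals of $\mu$ and $\mu_\varepsilon$ on $A$ is $\mathbf 1\{A\in\mathcal U_1\}\log(1/\varepsilon)+O(1)$. Hence
$$\log(1/\varepsilon)\le C\,c_-\log(1/\varepsilon)+O(1),$$
which forces $Cc_-\ge1$. ∎
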